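# Nonexistence of Finite Smooth Integral Formulas for Multidimensional Optimal Transportation Plans

Claude

*Autonomous unpublished manuscript*

On the real line, the optimal transportation plan and the $L^2$-Wasserstein distance are obtained from the marginals by integrating and inverting. We prove that no formula of this kind exists in $\mathbb R^p$, $p\ge2$. The formulas considered are built from the density of the first marginal in finitely many steps. A step applies a smooth function, composes two functions, solves a nondegenerate finite system of equations, or applies a linear operator with at most linear loss of derivatives, such as a derivative or a multiple integral. All variables range over compact boxes. Suppose that the optimal map of a given pair is, near some point, a smooth diffeomorphism between smooth positive densities. Then no such formula gives the squared distance, or the value of the map at that point, for all small smooth perturbations of the first marginal. The proof uses a rank method from algebraic complexity theory.

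*AMS subject classifications:* 49Q22, 60E05, 35J96, 68Q17.

*Key words and phrases:* Wasserstein distance, optimal transportation plans, explicit expressions, multivariate quantiles, Monge–Ampère equation, relative rank.

## 1. INTRODUCTION

Let $P$ and $Q$ be probability measures on $\mathbb R^p$ with finite second moments. The Monge–Kantorovich problem with quadratic cost asks for the cheapest way to turn $P$ into $Q$. Its value is the squared Wasserstein distance
$$W^2(P,Q)=\inf\{\mathbb E\|X-Y\|^2:\ X\sim P,\ Y\sim Q\}.$$
When $P$ has a density, the minimizer is $(X,H(X))$, where $H=\nabla\varphi$ is the gradient of a convex function [5, 7, 19]. We call $H$ the *optimal transportation plan* (o.t.p.).

For $p=1$ we have $H=G^{-1}\circ F$, where $F$ and $G$ are the distribution functions. For $p\ge2$, formulas are known for Gaussian laws, for radial laws and for some other special classes [9, 11]; see [17] for a survey and [1, 18] for recent work. Cuesta-Albertos, Matrán and Tuero-Díaz [8] singled out the lack of a general expression as a major open problem, and it motivated their study of approximation by simulation.

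The negative results known to us do not settle whether such an expression exists. Computing $W$ is #P-hard when the dimension is part of the input [20], but so is computing a multiple integral. Impossibility theorems in the tradition of Liouville [15] allow indefinite integrals, but not definite integrals depending on parameters.

We show that the expression does not exist in a class which admits both kinds of integrals and arbitrary smooth functions. A *box* is a product of $d\ge0$ nondegenerate compact intervals (a point, if $d=0$), and $\|\cdot\|_r$ is the $C^r$ norm. Fix $P$, $Q$ and a box $B\subset\mathbb R^p$ on which the density $f$ of $P$ is bounded away from zero. Let $\mathscr D(B)$ be the Fréchet space of $C^\infty$ functions on $\mathbb R^p$ which vanish outside $B$ and have integral zero. For small $a\in\mathscr D(B)$, let $P_a$ be the probability with density $f+a$, and let $H_a$ be the o.t.p. between $P_a$ and $Q$. A general formula must, in particular, work for these pairs.

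An *expression on a box $D$* is a map $E$ which assigns to every $a$ near $0$ in $\mathscr D(B)$ a smooth, possibly vector-valued, function $E[a]$ on $D$.

**DEFINITION 1.1.** An expression is *explicit* if it is obtained from the expressions $a\mapsto a|_D$, with $D$ a box in $\mathbb R^p$, by finitely many of the following operations.

**(L)** *Linear operations.* Form $L(E[a])$, where $L$ is a linear map from smooth functions on one box to smooth functions on another, and, for some integer $\kappa\geq 1$,
$$\|Lv\|_r\le C_r\|v\|_{\kappa(r+1)}\qquad\text{for all }v\text{ and }r\ge0.\tag{1}$$

**(S)** *Superposition.* Form $\Phi(x,E^1[a](x),\dots,E^j[a](x))$, where $\Phi$ is smooth near the set of arguments which occur for $a=0$.

**(C)** *Composition.* Form $E^1[a]\circ E^2[a]$, where $E^2[0]$ takes values in the interior of the box of $E^1$.

**(I)** *Implicit functions.* Let $E$ be defined on $D\times D'$, and let $y_0:D\to\operatorname{int}D'$ be smooth, with $E[0](x,y_0(x))=0$ and $\partial_yE[0](x,y_0(x))$ invertible. Form the solution $y=Y[a](x)$ of $E[a](x,y)=0$ which is close to $y_0(x)$.

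The expression has *complexity at most $\kappa$* if no chain of successive operations in its construction is longer than $\kappa$, all boxes have dimension at most $\kappa$, and all linear maps satisfy (1) with this $\kappa$.

The maps $L$ and $\Phi$ may depend on $P$ and $Q$ in any way, but not on $a$. Operation (L) includes differentiation, indefinite integration, fixed smooth changes of variables, and integration of some variables against any finite measure. After a cutoff, it also includes convolution with any distribution. Operation (I) includes inversion of diffeomorphisms and the location of nondegenerate minima.

We call $x_0$ *regular* for $(P,Q)$ if $\varphi$ is $C^\infty$ with positive definite Hessian near $x_0$, and $Q$ has a positive $C^\infty$ density $g$ near $H(x_0)$. Our main result, Theorem 5.2, gives the following.

*If $p\ge2$ and $x_0$ is a regular point in the interior of $B$, then neither $W^2(P_a,Q)$ nor $H_a(x_0)$ is given by an explicit expression.*

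### 1.1. *Scope of the Result*

For $p=1$ and smooth positive densities, $H_a(x)=G^{-1}(F(x)+\int_{-\infty}^xa)$ is explicit on $B$ and equals $H$ elsewhere. Hence $W^2(P_a,Q)$ is explicit too, and the condition $p\ge2$ is sharp. For smooth positive densities on a cube, the Knothe–Rosenblatt map is explicit in every dimension. So is the outcome of any fixed number of Sinkhorn iterations.

Definition 1.1 does not admit nonsmooth nonlinear operations or general limits. Nor does it admit solving differential equations whose coefficients depend on $a$; our proof works by locating such an equation inside the transportation problem. The theorem concerns formulas for arbitrary densities and says nothing about finite-dimensional parametric families.

### 1.2. *Multivariate Quantiles*

The quantile function of a multivariate law is defined in [6, 12] as the o.t.p. from a fixed reference measure to that law. Since only one marginal varies in our theorem, it applies to this construction. Near a regular point, no choice of absolutely continuous reference makes the quantile function explicit (Corollary 5.3).

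### 1.3. *Approximate and Piecewise Formulas*

Theorem 5.2 also bounds the order to which a formula can be correct as $a\to0$. The bound depends only on the complexity. It therefore holds for networks of fixed depth which alternate operations (L), with fixed $\kappa$, and smooth activations, whatever their number of channels. This differs from lower bounds which count parameters, as in [13]. Corollary 5.4 shows that, for smooth densities bounded above and below on bounded open sets, distinguishing countably many cases does not produce a formula for $W^2$ either.

### 1.4. *The Method*

We differentiate $n$ times in directions chosen from large finite sets and arrange the results in a matrix. For an explicit expression this matrix is close to one of small rank (Section 3). For the o.t.p., a few such matrices can be combined to approximate a large identity matrix (Sections 4 and 5).

The algebraic ideas are borrowed. The relative rank, the irrational ratio of label lengths, the case distinction on block sizes in Proposition 3.2, and Lemma 4.1 come from the lower bound of Limaye, Srinivasan and Tavenas [14] for constant-depth circuits, which builds on [16]. The commutator recursion in Lemma 4.2 is that of Barrington [2] and Ben-Or and Cleve [3]. Two-scale expansions are classical [4]. What we add is the transfer of the rank bound to formulas with integrals and implicit functions, and the realization of matrix products by optimal transportation.

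## 2. NOTATION AND PRELIMINARY RESULTS

We write $\lambda_p$ for Lebesgue measure and $[n]=\{1,\dots,n\}$. All probabilities have finite second moments, and $P\ll\lambda_p$. If $F^t$ depends smoothly on real parameters $t_j$ and $S$ is a set of indices, we put
$$F_S=\Big(\prod_{j\in S}\partial_{t_j}\Big)F^t\Big|_{t=0},\qquad t^S=\prod_{j\in S}t_j .$$

We use two known results. The second is needed only for Corollary 5.4.

**PROPOSITION 2.1** [5, 19]. *There is a lower semicontinuous convex function $\varphi$ whose gradient carries $P$ to $Q$. Any such gradient is the $P$-a.s. unique o.t.p.*

**PROPOSITION 2.2** [10]. *Suppose that each of $P$ and $Q$ is concentrated on a bounded open set, on which it has a $C^\infty$ density bounded away from zero and infinity. Then $H$ is a $C^\infty$ diffeomorphism between open subsets of full measure. In particular, $P$-almost every point is regular.*

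Let $\varphi^*$ be the convex conjugate of $\varphi$. We have $\|x-y\|^2\ge\|x\|^2-2\varphi(x)+\|y\|^2-2\varphi^*(y)$, with equality for $y=H(x)$. Both convex functions have affine minorants, so the equality shows that they are integrable for $P$ and $Q$, respectively. Integrating the inequality gives
$$W^2(P_a,Q)\ge W^2(P,Q)+\int(\|x\|^2-2\varphi)\,a\,d\lambda_p\tag{2}$$
whenever $P_a$ is a probability and $\varphi$ is bounded on the support of $a$.

Define the Monge–Ampère operator $\mathscr M(\psi)=g(\nabla\psi)\det\nabla^2\psi$.

**LEMMA 2.3.** *Let $B_0\subset B$ be a closed ball of regular points. Let $v$ be smooth and supported in its interior, with $\|v\|_2$ small. Put $\psi=\varphi+v$ and $a=\mathscr M(\psi)-\mathscr M(\varphi)$, extended by zero outside $B_0$. Then $a\in\mathscr D(B)$, $H_a=\nabla\psi$, and the points of $B_0$ are regular for $(P_a,Q)$.*

*Proof.* The function $\psi$ has positive definite Hessian on $B_0$ and equals $\varphi$ outside the support of $v$, so it is convex. Since $\varphi$ is strictly convex near $B_0$, no point outside $B_0$ is mapped by $H$ into $H(B_0)$. Hence $f=\mathscr M(\varphi)$ on $B_0$.

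The map $H^{-1}\circ\nabla\psi$ is $C^1$-close to the identity and equals it near $\partial B_0$, so it is a diffeomorphism of $B_0$. By a change of variables, $\nabla\psi$ carries the measure with density $\mathscr M(\psi)$ on $B_0$ to the restriction of $Q$ to $H(B_0)$. Thus $\int a=0$, and Proposition 2.1 applies. ∎

A *family* is a map $t\mapsto a^t\in\mathscr D(B)$, defined for small $t$ and smooth in $(t,x)$, with $a^0=0$. The four operations preserve continuity in $a$ and smoothness in $(t,x)$. We may therefore write $E_S=(E[a^t])_S$.

**LEMMA 2.4.** *Let $S\neq\varnothing$.*

(a) *If $E$ is produced by* (S), (C) *or* (I), *then each component of $E_S(x)$ is a finite sum of terms*
$$c(x)\prod_{i=1}^j\big(\partial^{\alpha_i}F^i_{S_i}\big)(\tau_i(x)).\tag{3}$$
*Here $S_1,\dots,S_j$ is a partition of $S$ into nonempty blocks, each $F^i$ is a component of an expression to which the operation is applied, and $c,\tau_i$ are smooth. The list of terms does not depend on the family.*

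(b) *If $E$ is explicit, then $E_S$ is a sum, over the partitions of $S$, of continuous multilinear functions of $(a_{S_1},\dots,a_{S_j})$. These functions do not depend on the family.*

*Proof.* For (S) and (C), part (a) is the chain rule, with all factors not differentiated in $t$ absorbed in $c$. For (I), differentiate $E[a^t](x,Y[a^t](x))=0$. One term is $\partial_yE[0](x,y_0(x))Y_S(x)$. Each remaining term is a derivative of some $E_T$ at $(x,y_0(x))$, multiplied by components of functions $Y_{T'}$, where the sets $T'\ne S$ partition $S\setminus T$. Solve for $Y_S$ and use induction on $|S|$.

Part (b) follows by induction on the construction, since $(LE)_S=LE_S$. ∎

## 3. THE RANK OF AN EXPLICIT EXPRESSION

From now on $n=2^h\geq 2$ is fixed, the integer $k\ge2$ tends to infinity, and
$$N=2^k,\qquad M=N^{4h}.$$
Unless stated otherwise, constants may depend on $n$ and on the expression. They do not depend on $k$, on the point $x$, or on the labels introduced next.

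For $j\le n$ define recursively $\ell_j=\lfloor\sqrt2\,k\rfloor$ if $\ell_1+\dots+\ell_{j-1}\le0$, and $\ell_j=-k$ otherwise. Put $\ell_{n+1}=\ell_{n+2}=0$. For $S\subset[n+2]$ let $\ell(S)=\sum_{j\in S}\ell_j$ and $\nu(S)=|S\cap[n]|$. By construction,
$$|\ell([j])|\le2k\qquad\text{for every }j.\tag{4}$$

A *label* for the index $j$ is a binary string $\sigma_j$ of length $|\ell_j|$. Let $\Sigma_S$ be the set of tuples $(\sigma_j)_{j\in S}$. An *$S$-array* is a real function $A$ on $\Sigma_S$. We regard it as a matrix whose rows are indexed by the labels with $\ell_j>0$ and whose columns are indexed by the others. Its *relative rank* is
$$\varrho(A)=|\Sigma_S|^{-1/2}\operatorname{rank}A .$$

The relative rank is subadditive. The product of two arrays over disjoint index sets is a Kronecker product, so $\varrho$ is multiplicative on such products. Bounding the rank by the shorter side gives $\varrho(A)\le2^{-|\ell(S)|/2}\le1$.

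Suppose that $S$ contains $i$ indices of positive length and $j$ of negative length, with $i+j=\nu(S)\ge1$. Since $|2i^2-j^2|\ge1$,
$$|\ell(S)|\ge k|i\sqrt2-j|-n\ge\frac{k}{\sqrt2\,\nu(S)}-n .$$
Therefore every $S$-array satisfies
$$\varrho(A)\le CN^{-1/(3\nu(S))}.\tag{5}$$

**DEFINITION 3.1.** Let $b\ge1$ and $0<\varepsilon\le1$. For each large $k$ and each nonempty $S\subset[n+2]$, let $F_S$ be a smooth function whose values are $S$-arrays. This system has *type $(b,\varepsilon)$* if, for every $S$:

(i) there is $c$ such that all entries satisfy $\|F_S\|_r\le C_rM^{c+br}$ for every $r$;

(ii) for every $\alpha$ and $R$ there is $C$ such that each array $\partial^\alpha F_S(x)$ differs by at most $CM^{-R}$, in every entry, from an array $A$ with
$$\varrho(A)\le CM^bN^{-\nu(S)^\varepsilon/3}.$$

Vector-valued systems are treated componentwise. Increasing $b$ or decreasing $\varepsilon$ weakens both conditions.

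A *labelled family* consists of a family for each large $k$ and each $\sigma\in\Sigma_{[n+2]}$, such that $a_S$ depends only on the labels indexed by $S$. By Lemma 2.4(b), the same is then true of $E_S$.

**PROPOSITION 3.2.** *For every $\kappa$ there are $b$ and $\varepsilon$, independent of $n$, with the following property. If $E$ is explicit of complexity at most $\kappa$, and a labelled family is such that $(a_S)$ has type $(1,1)$, then $(E_S)$ has type $(b,\varepsilon)$.*

*Proof.* We follow the effect of one operation on inputs of type $(b,\varepsilon)$.

*Operations* (S), (C) *and* (I) *give type $(b,\varepsilon/3)$.* A derivative of order $r$ of (3) is a sum of boundedly many terms of the same form, in which $\sum|\alpha_i|$ has increased by at most $r$. This proves (i), and it reduces (ii) to a single term (3). Write $\nu=\nu(S)$.

Suppose first that some block has $\nu(S_i)\ge\nu^{1/3}$. Replace its factor by an approximation given by (ii). The other factors have entries bounded by a fixed power of $M$, so the total error can be made $O(M^{-R})$. They also have relative rank at most one. The resulting array thus has $\varrho\le CM^bN^{-\nu^{\varepsilon/3}/3}$.

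Otherwise, at least $\nu^{2/3}$ blocks satisfy $1\le\nu(S_i)<\nu^{1/3}$. By (5) and multiplicativity, the term itself has $\varrho\le CN^{-\nu^{1/3}/3}$, which suffices.

*Operation* (L), *applied on a box of dimension $d$, gives type $(b',\varepsilon)$ with $b'=\max\{\kappa b,\ b+(b+1)d\}$.* Condition (i) follows from (1).

To prove (ii), put $\eta=M^{-b-1}$. Take a smooth partition of unity on the box, with bounded overlap, consisting of $O(\eta^{-d})$ functions $\chi_i$. Choose it so that $\chi_i$ is supported within distance $C\eta$ of a point $x_i$ of the box and $\|\chi_i\|_r\le C_r\eta^{-r}$. Set
$$\widetilde F(x)=\sum_i\sum_{|\gamma|<j}\partial^\gamma F_S(x_i)\,\frac{(x-x_i)^\gamma}{\gamma!}\,\chi_i(x).$$
For $j\geq r$, Taylor's theorem gives
$$\|F_S-\widetilde F\|_r\le C\eta^{j-r}\|F_S\|_j\le CM^{c+(b+1)r-j}.$$

Given $\alpha$ and $R$, take $r=\kappa(|\alpha|+1)$ and then $j$ large. By (1), $\partial^\alpha LF_S(x)$ is within $CM^{-R}$ of $\partial^\alpha L\widetilde F(x)$. The latter is a linear combination of $O(M^{(b+1)d})$ arrays $\partial^\gamma F_S(x_i)$. Its coefficients are independent of the labels and are $O(\eta^{-r})$. Replace each of these arrays by a sufficiently accurate approximation from (ii), and use subadditivity.

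Neither change of type involves $n$, and at most $\kappa$ changes occur in succession. ∎

## 4. A DIFFERENTIAL EQUATION OF LARGE RANK

Given $\sigma\in\Sigma_{[n]}$, concatenate in order the labels with $\ell_j>0$, and do the same for those with $\ell_j<0$. Put $\Pi(\sigma)=1$ if the two strings coincide after zeros are appended to the shorter one, and $\Pi(\sigma)=0$ otherwise.

**LEMMA 4.1.** (a) *If every entry of $A-\Pi$ has absolute value less than $N^{-n}$, then $\varrho(A)\ge N^{-1}$.*

(b) *There are $0$–$1$ matrices $X_j$ of order $N^2$, with $X_j$ depending only on $\sigma_j$, such that $\Pi(\sigma)=(X_1\cdots X_n)_{11}$.*

*Proof.* The matrix $\Pi$ contains an identity submatrix of order $K_0=|\Sigma_{[n]}|^{1/2}2^{-|\ell([n])|/2}\le N^n$. The corresponding submatrix of $A$ differs from the identity by a matrix of norm less than one, so it is invertible. Now (4) gives (a).

For (b), read the labels in order. As long as one partial concatenation is a prefix of the other, record the excess of the longer one. After step $j$ the excess has length $|\ell([j])|\le2k$, and the sign of $\ell([j])$ tells which concatenation it belongs to. At each step, number the possible excesses by elements of $[N^2]$, giving the number $1$ to the string of zeros (possibly empty). Put $(X_j)_{uv}=1$ exactly when reading $\sigma_j$ with excess $u$ causes no disagreement and leaves excess $v$. ∎

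Let $\mathscr A$ be the algebra of real polynomials in $t_1,\dots,t_n$ modulo the relations $t_j^2=0$. A linear differential equation over $\mathscr A$ is a triangular system for the coefficients of the monomials $t^S$.

**LEMMA 4.2.** *There are functions $q_j\in C_c^\infty(1,2)$, $j\le n$, with $q_j$ depending only on $\sigma_j$ and*
$$\|q_j\|_r\le C_rN^{3h(r+3)},\tag{6}$$
*which have the following property. Put $q=\sum t_jq_j$. The $\mathscr A$-valued solution $w^*$ of $w''=(1+q)w$ which equals $e^{-y}$ for $y\ge2$ satisfies*
$$w^*(y)=e^{-y}+t^{[n]}\,\Pi(\sigma)\,e^y\qquad\text{for }y\le1 .$$

*Proof.* Write $w=\alpha e^y+\beta e^{-y}$ and $w'=\alpha e^y-\beta e^{-y}$. The equation becomes
$$\binom\alpha\beta'=q(y)\,Y(y)\binom\alpha\beta,\qquad Y(y)=\frac12\begin{pmatrix}1&e^{-2y}\\-e^{2y}&-1\end{pmatrix}.$$
Let $Z_+=\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, let $Z_-$ be its transpose, and let $Z_0=\operatorname{diag}(1,-1)$. It suffices to make the transfer matrix from $y=1$ to $y=2$ equal to $\mathrm{Id}-t^{[n]}\Pi Z_+$.

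Let $\mathscr Z$ consist of the matrices $cZ_+$, $cZ_-$ and $cZ_0$ with $|c|\le1$. Since $[Z_+,Z_-]=Z_0$ and $[Z_0,Z_\pm]=\pm2Z_\pm$, every element of $\mathscr Z$ is the commutator of two elements of $\mathscr Z$. If $\xi,\eta\in\mathscr A$ and $\xi^2=\eta^2=0$, then
$$(\mathrm{Id}+\xi Z')(\mathrm{Id}+\eta Z'')(\mathrm{Id}-\xi Z')(\mathrm{Id}-\eta Z'')=\mathrm{Id}+\xi\eta\,[Z',Z''].\tag{7}$$

Let $J\subset[n]$ be a dyadic interval of length $2^i$, and let $X_J$ be the ordered product of the $X_j$, $j\in J$. We claim that, for $Z\in\mathscr Z$, the matrix $\mathrm{Id}+t^J(X_J)_{uv}Z$ is a product of $(4N^2)^i$ factors
$$\mathrm{Id}+t_j(X_j)_{u'v'}Z',\qquad Z'\in\mathscr Z,\tag{8}$$
where the list of quadruples $(j,u',v',Z')$ does not depend on $\sigma$. This is clear for $i=0$. Otherwise, split $J$ into halves $J'$ and $J''$. Since $(t^J)^2=0$,
$$\mathrm{Id}+t^J(X_J)_{uv}Z=\prod_{z=1}^{N^2}\Big(\mathrm{Id}+t^{J'}(X_{J'})_{uz}\;t^{J''}(X_{J''})_{zv}\,Z\Big),$$
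and (7) completes the induction. By Lemma 4.1(b), the required transfer matrix is thus a product of $K=(4N^2)^h\le N^{3h}$ factors (8).

Divide $(1,2)$ into $K$ equal intervals and assign the factors to them, starting with the rightmost factor. In each interval take a compactly supported smooth probability density $\rho$ with $\|\rho\|_r\le C_rK^{r+1}$. For $\tilde\rho=c_0\rho+c_1\rho'+c_2\rho''$ we have
$$\int\tilde\rho\,e^{\tau y}\,dy=(c_0-c_1\tau+c_2\tau^2)\int\rho\,e^{\tau y}\,dy .$$
For $\tau=0,\pm2$ the last integral lies between $e^{-4}$ and $e^4$. By interpolation, we can choose bounded $c_0,c_1,c_2$ such that $\int\tilde\rho\,Y\,dy=Z'$.

On this interval put $q_j=(X_j)_{u'v'}\tilde\rho$, and let the other functions $q_{j'}$ vanish. Since $t_j^2=0$, the transfer matrix across the interval is exactly (8). The bound (6) follows from $\|\tilde\rho\|_r\le C_rK^{r+3}$. ∎

## 5. NONEXISTENCE OF EXPLICIT EXPRESSIONS

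Let $p\ge2$, and let $B_0\subset B$ be a closed ball of regular points centered at $x_0$. We use orthonormal coordinates in which $x_0=0$ and $\nabla^2\varphi(0)=\operatorname{diag}(\mu_1,\dots,\mu_p)$. The type of a labelled family is not affected by this choice.

Put $\omega=(\mu_2/\mu_1)^{1/2}$. Fix a smooth $\chi$ supported in the interior of $B_0$, with $\chi(0)=1$. Fix also $\zeta\in C_c^\infty(\mathbb R)$ equal to $e^{-y}$ on $[1,2]$. For $0<\delta\le1$ define
$$v_j(y)=\mu_1\int_{-\infty}^y(y-z)q_j(z)\,dz,\qquad V_j(x)=\delta^2\chi(x)v_j(x_1/\delta),\qquad\varphi^t=\varphi+\sum_{j\le n}t_jV_j .$$
Let $\mathscr L^t$ be the linearization of $\mathscr M$ at $\varphi^t$:
$$\mathscr L^tu=g(\nabla\varphi^t)\operatorname{tr}\big(\operatorname{cof}(\nabla^2\varphi^t)\nabla^2u\big)+\det(\nabla^2\varphi^t)\,\langle\nabla g(\nabla\varphi^t),\nabla u\rangle .$$
On functions which oscillate in the direction $x_2$, this operator reduces at leading order to that of Lemma 4.2. This is where the second dimension is used.

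**LEMMA 5.1.** *Let $\theta$ be a fixed real distribution of order at most one, with compact support in $(-1,1)^p$, such that $\langle\theta,e^{z_1}\cos\omega z_2\rangle=1$. For every integer $R\ge1$ and $0<\delta\le1$ there are real smooth functions $u_S$, $S\subset[n]$, supported in $\operatorname{supp}\chi$, such that:*

(a) *$u_\varnothing(x)=\chi(x)\zeta(x_1/\delta)\cos(\omega x_2/\delta)$;*

(b) *for $S\ne\varnothing$ and every $r$,*
$$\Big\|\sum_{T\subset S}\mathscr L_Tu_{S\setminus T}\Big\|_r\le C_{r,R}\,\delta^{R-r-2}M^{n(r+4)};$$

(c) *the function $\Theta(\delta)=\langle\theta,u_{[n]}(\delta\,\cdot)\rangle$ extends smoothly to $[0,1]$, with $\Theta(0)=\Pi(\sigma)$ and $|\Theta^{(R)}|\le C_RM^{3n}$.*

*The constants do not depend on $\delta$.*

*Proof.* Consider complex smooth functions $w(x,y)$ on $\mathbb R^p\times\mathbb R$ which vanish for $x\notin\operatorname{supp}\chi$ and for which all the norms
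$$|w|_{r,d}=\max_{|\alpha|\le d,\ j\le d}\ \sup_x\big\|y^j\partial_x^\alpha w(x,\cdot)\big\|_{H^r(\mathbb R)}$$
are finite. Here $H^r$ is the $L^2$-Sobolev space. Put $w^\sharp(x)=e^{i\omega x_2/\delta}w(x,x_1/\delta)$. Sobolev's inequality gives
$$\|w^\sharp\|_r\le C\delta^{-r}|w|_{r+1,r}.\tag{9}$$

Applying $\delta\nabla$ to $w^\sharp$ amounts to applying $\delta\nabla_x+(\partial_y,i\omega,0,\dots,0)$ to $w$. Moreover, the derivatives of $V_j$ of order at most two are polynomials in $\delta$ when written in the variables $(x,y)$. Hence
$$\delta^2\mathscr L_Sw^\sharp=\sum_{l\ge0}\delta^l(\mathscr K_{S,l}w)^\sharp ,$$
where the sum is finite. The operators $\mathscr K_{S,l}$ do not depend on $\delta$ and have order at most two in $(x,y)$. Their coefficients are finite sums of products $c(x)\prod_{j\in S}v_j^{(l_j)}(y)$, with $l_j\le2$ and $c$ fixed and smooth. The derivatives of $v_j$ up to order $r+2$ are bounded by $C(1+|y|)M^{r+3}$, by (6). Thus
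$$|\mathscr K_{S,l}w|_{r,d}\le CM^{|S|(r+3)}|w|_{r+2,\,d+n+2}.\tag{10}$$

The matrix $A(x)=g(\nabla\varphi)\operatorname{cof}\nabla^2\varphi$ is positive definite on $B_0$, and
$$\mathscr K_{\varnothing,0}=A_{11}\partial_y^2+2i\omega A_{12}\partial_y-\omega^2A_{22}.$$
Its inverse is the Fourier multiplier in $y$ with symbol $-(A_{11}\tau^2+2\omega A_{12}\tau+\omega^2A_{22})^{-1}$. This symbol and all its derivatives in $(x,\tau)$ are $O((1+\tau^2)^{-1})$. Therefore the inverse preserves supports in $x$, and
$$|\mathscr K_{\varnothing,0}^{-1}w|_{r+2,d}\le C|w|_{r,d}.\tag{11}$$

Put $w_{\varnothing,0}=\chi(x)\zeta(y)$ and $w_{\varnothing,l}=0$ for $l\geq 1$. For $S\neq\varnothing$ define $w_{S,l}$, by induction on $|S|+l$, through
$$\sum_{T\subset S}\ \sum_{l'\le l}\mathscr K_{T,l'}\,w_{S\setminus T,\,l-l'}=0.\tag{12}$$
The two derivatives lost in (10) are recovered in (11). Consequently, for all $r,d,l$,
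$$|w_{S,l}|_{r+2,d}\le C_{r,d,l}\,M^{|S|(r+3)}.\tag{13}$$
Note that the power of $M$ does not depend on $l$.

Define $u_S=\operatorname{Re}\sum_{l<R}\delta^lw_{S,l}^\sharp$. Then (a) holds. By (12), only powers $\delta^l$ with $l\ge R$ survive in $\delta^2\sum_T\mathscr L_Tu_{S\setminus T}$. Now (9), (10) and (13) give (b).

Next,
$$u_{[n]}(\delta z)=\operatorname{Re}\Big(e^{i\omega z_2}\sum_{l<R}\delta^l\,w_{[n],l}(\delta z,z_1)\Big).$$
Differentiation in $\delta$ produces no derivatives in $y$. Hence (13) with $r=0$ bounds the $R$th derivative in $\delta$ by $C_RM^{3n}$ in $C^1([-1,1]^p)$. This gives the bound in (c).

It remains to compute $\Theta(0)$. The operators $\mathscr K_{S,0}$ contain no derivatives in $x$. At $x=0$ and $\delta=0$, the gradient of $\varphi^t$ reduces to $\nabla\varphi(0)$, and its Hessian reduces to $\operatorname{diag}(\mu_1(1+q(y)),\mu_2,\dots,\mu_p)$. By the choice of $\omega$,
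$$\sum_St^S\mathscr K_{S,0}\Big|_{x=0}=A_{11}(0)\,(\partial_y^2-1-q).$$
So $\sum_St^Sw_{S,0}(0,\cdot)$ is a Schwartz solution over $\mathscr A$ of $w''-(1+q)w=\zeta''-\zeta$. Such a solution is unique, because the system is triangular and $\partial_y^2-1$ is injective on Schwartz functions. Since $q\zeta=qe^{-y}$, Lemma 4.2 shows that $w^*-e^{-y}+\zeta$ is also a Schwartz solution. Hence $w_{[n],0}(0,y)=\Pi(\sigma)e^y$ for $y\le1$, and $\Theta(0)=\Pi(\sigma)$. ∎

**THEOREM 5.2.** *Let $p\ge2$, and let $P\ll\lambda_p$ and $Q$ have finite second moments. Suppose that the density of $P$ is bounded away from zero on a box $B$, and that $x_0\in\operatorname{int}B$ is regular. For every $\kappa$ there is an integer $m$, depending only on $\kappa$, such that no explicit expression $E$ on a point, of complexity at most $\kappa$, has either of the following properties for any $C$ and $r$:*

(W) *$|E[a]-W^2(P_a,Q)|\le C\|a\|_r^m$ for all $a$ near $0$ in $\mathscr D(B)$;*

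(H) *$\|E[a]-H_a(x_0)\|\le C\|a\|_r^m$ for all $a$ near $0$ in $\mathscr D(B)$ such that $x_0$ is regular for $(P_a,Q)$.*

*In particular, neither $W^2(P_a,Q)$ nor $H_a(x_0)$ is given by an explicit expression.*

*Proof.* Take $b$ and $\varepsilon$ from Proposition 3.2. Choose $h$ so large that $n=2^h$ satisfies
$$n^\varepsilon/3>4hb+1,\tag{14}$$
and put $m=2n+4$. Suppose that $E$ satisfies (W) or (H).

In case (H), we write $E$ for the first component in our coordinates and take $\langle\theta,v\rangle=\partial_1v(0)$. In case (W), we take $\theta\in C_c^\infty((-1,1)^p)$ with integral zero, normalized as in Lemma 5.1, and put $\theta_\delta=\delta^{-p}\theta(\cdot/\delta)$.

Fix an integer $R$, to be chosen at the end. Let $k$ be large and let $\delta$ be one of the numbers $1/N,\dots,R/N$. Write $t=(t_1,\dots,t_n)$, $s=t_{n+1}$ and $s'=t_{n+2}$. With the functions of Lemma 5.1, define
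$$\varphi^{t,s}=\varphi^t+s\sum_{S\subset[n]}t^Su_S,\qquad a^{t,s}=\mathscr M(\varphi^{t,s})-\mathscr M(\varphi).$$
By Lemma 2.3, for small $(t,s)$ the o.t.p. corresponding to $a^{t,s}$ is $\nabla\varphi^{t,s}$, and $x_0$ remains regular.

*Step 1: the expression computes $\Theta(\delta)$.* In this step $k$ and $\sigma$ are fixed, and constants may depend on them.

In case (H), we use the family $a^{t,s}$. The smooth function $E[a^{t,s}]-\partial_1\varphi^{t,s}(0)$ is $O(\|(t,s)\|^m)$, so its derivatives of order $n+1$ vanish at zero. Thus
$$E_{[n+1]}=\partial_1u_{[n]}(0)=\Theta(\delta)/\delta .$$

In case (W), we use the family $a^{t,s}+s'\theta_\delta$. Consider the smooth function
$$\Gamma(t,s,s')=E[a^{t,s}+s'\theta_\delta]-E[a^{t,s}]-s'\int(\|x\|^2-2\varphi^{t,s})\,\theta_\delta\,d\lambda_p .$$
Apply (2) to the pair $(P_{a^{t,s}},Q)$. Together with (W), it gives $\Gamma\ge-C\|(t,s,s')\|^m$. Since $\Gamma$ vanishes for $s'=0$, we can write $\Gamma=s'\Gamma_1(t,s)+O(s'^2)$ with $\Gamma_1$ smooth. Taking $s'=\pm\|(t,s)\|^{n+2}$ yields $\Gamma_1=O(\|(t,s)\|^{n+2})$. Hence $\Gamma_{[n+2]}=0$, that is,
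$$E_{[n+2]}=-2\int u_{[n]}\theta_\delta\,d\lambda_p=-2\,\Theta(\delta).$$

Put $I=[n+1]$ in case (H) and $I=[n+2]$ in case (W). The last two indices have only the empty label, so $I$-arrays are the same as $[n]$-arrays.

*Step 2: $\Theta(\delta)$ is close to an array of small rank.* Consider the labelled family
$$\tilde a=\mathscr M(\varphi^t)-\mathscr M(\varphi)+s\,\mathscr L_\varnothing u_\varnothing+s'\theta_\delta ,$$
with the last term omitted in case (H). It lies in $\mathscr D(B)$, because $\mathscr L_\varnothing u_\varnothing=\partial_sa^{0,s}|_{s=0}$.

We check that it has type $(1,1)$. For $\varnothing\ne S\subset[n]$, the function $\tilde a_S$ and each of its derivatives are sums of boundedly many products $c(x)\prod_{j\in S}\partial^{\alpha_j}V_j$. Each product is an array of rank at most one, and $|\Sigma_S|\ge N^{|S|}$. This gives (ii). Condition (i) follows from $\|V_j\|_r\le C_rM^{r+3}$, a consequence of (6). The only other nonzero coefficients are $\mathscr L_\varnothing u_\varnothing$ and $\theta_\delta$. They have $\nu(S)=0$ and $C^r$ norms $O(N^{p+r})$, so both conditions hold for them.

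Let $\widetilde E_I$ be the derivative of $E$ along $\tilde a$. By Proposition 3.2, it is within $CM^{-R}$ of an array of relative rank at most $CM^bN^{-n^\varepsilon/3}$.

The coefficients of $\tilde a$ agree with those of the family in Step 1, except at the sets $S\cup\{n+1\}$ with $\varnothing\ne S\subset[n]$. There the former vanish, while the latter are the sums estimated in Lemma 5.1(b). A partition of $I$ has at most one such block. By Lemma 2.4(b),
$$|E_I-\widetilde E_I|\le C_RN^{c-R}.$$
The exponent $c$ is independent of $R$. Indeed, the order of the norm needed to bound the multilinear functions depends only on $E$ and $n$, and the other blocks contribute coefficients of $\tilde a$.

By Step 1, the array $\Theta(\delta)$ is therefore within $C_RN^{c-R}$ of an array of relative rank at most $C_RM^bN^{-n^\varepsilon/3}$.

*Step 3: extrapolation to $\delta=0$.* By Lemma 5.1(c), the $R$th finite difference of $\Theta$ with step $1/N$ is $O(N^{-R}M^{3n})$. Hence
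$$\Pi=\sum_{l=1}^R(-1)^{l-1}\binom Rl\,\Theta(l/N)+O(N^{-R}M^{3n}).$$
By Step 2 and subadditivity, there is an array $A$ such that
$$\max|A-\Pi|\le C_RN^{c'-R},\qquad\varrho(A)\le C_RN^{4hb-n^\varepsilon/3},$$
where $c'$ does not depend on $R$.

Choose $R>c'+n$ and let $k\to\infty$. Lemma 4.1(a) gives $\varrho(A)\ge N^{-1}$ for large $k$, which contradicts (14). ∎

**COROLLARY 5.3.** *Under the hypotheses of Theorem 5.2, assume also that $Q\ll\lambda_p$. Let $D$ be a box with $H(x_0)$ in its interior. No explicit expression on $D$ agrees $Q$-a.e. on $D$ with the o.t.p. from $Q$ to $P_a$ for all $a$ near $0$.*

*Proof.* Suppose that $E$ does. Then $E[0]=H^{-1}$ near $H(x_0)$, so operation (I) gives an explicit solution $Y[a]$ of $E[a](y)=x_0$.

Let $\varphi_a$ be the convex potential of $H_a$. The o.t.p. from $Q$ to $P_a$ is $\nabla\varphi_a^*$. Near $H(x_0)$ it agrees Lebesgue-a.e. with the continuous function $E[a]$, so $\varphi_a^*$ is differentiable there with gradient $E[a]$. Thus $Y[a]$ is a subgradient of $\varphi_a$ at $x_0$. It follows that $Y[a]=H_a(x_0)$ whenever $x_0$ is regular for $(P_a,Q)$, contrary to Theorem 5.2. ∎

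**COROLLARY 5.4.** *Let $p\ge2$, let $P$ and $Q$ be as in Proposition 2.2, and let $B$ be a box in the open set carrying $P$. Put $U=\{a\in\mathscr D(B):f+a>0\text{ on }B\}$. For $j=1,2,\dots$, let $E^j$ be a real function on an open set $U_j\subset U$, such that $a\mapsto E^j[a_0+a]$ is explicit for every $a_0\in U_j$. Then the set of $a\in U$ for which $W^2(P_a,Q)=E^j[a]$ for some $j$ is meagre. In particular, it contains no nonempty open set.*

*Proof.* Both sides are continuous in $a$, so the set where they agree is closed in $U_j$. Suppose that it has an interior point $a_0$. By Proposition 2.2, the pair $(P_{a_0},Q)$ has a regular point in the interior of $B$, and this contradicts Theorem 5.2. Each set is therefore nowhere dense. The last assertion follows from Baire's theorem. ∎
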